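# The Price of Counterfactual Credit in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Counterfactual Credit Guided Bayesian Optimization (CCGBO) subtracts the minimum from the upper confidence bound (UCB) and multiplies the result by a data-driven weight that fades with half-life $M$. We study what this costs after $N$ evaluations, for the algorithm's own credits.

Suppose that evaluations are exact, the kernel is a fixed Matérn-$\nu$ kernel on $[0,1]^d$, and the exploration multiplier is a constant at least the RKHS radius. Then the worst-case simple regret has exact order $N^{-\nu/d}+M/(M+N)$. For $\nu>d$ and $N\ge M$, where GP-UCB has bounded cumulative regret, that of CCGBO is at least of order $M\sqrt{\log(eN/M)}$ in the worst case. This order is exact when $d=1$, $1<\nu<2$ and the multiplier exceeds the radius.

With Gaussian noise, a finite domain, a nonsingular kernel matrix and a multiplier increasing to infinity, the shift corrects itself. Arbitrary weights of bounded ratio then preserve the almost sure asymptotic regret bound of UCB, without any decay. Nevertheless, on four independent points, with the standard multiplier at a small failure level and $M$ proportional to $N$, CCGBO can incur regret $N/\operatorname{polylog}N$ with constant probability.

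## 1 Introduction

Bayesian Optimization (BO) chooses expensive evaluations by maximizing an acquisition function built from a Gaussian Process (GP). A common way to steer it is to multiply the acquisition by a weight. In CCGBO, Wei et al. (2025) derive that weight from the run itself. They rank past observations by relevance to the optimum, spread the ranks by nearest neighbors, and multiply the resulting weight into the UCB minus its minimum.

Their Theorem 5.2 bounds the cumulative regret by a constant multiple of the GP-UCB bound, with a constant that stays bounded as the half-life $M$ grows. Its proof produces an additional term $O(\log N)$, whose hidden constant is proportional to $M$. The proof uses only that the credits are bounded, so it leaves open whether this term reflects anything the algorithm does.

An adversary who chooses the weights can easily cause harm. The actual credits are harder to defeat, because they follow the data and rise wherever good values appear. We show that they still carry a price.

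- **Exact rates with exact evaluations.** On Matérn RKHS balls, the worst-case simple regret is of order $N^{-\nu/d}+M/(M+N)$, so no amount of smoothness takes it below order $1/N$. For $\nu>d$, one fixed objective has unbounded cumulative regret. On an interval with $1<\nu<2$ and a multiplier above the RKHS radius, the logarithm improves to its square root and no further.
- **A dichotomy under noise.** On finite domains with a nonsingular kernel matrix and a diverging multiplier, decay is asymptotically unnecessary for each fixed objective. In the worst case it is necessary: on four independent points, a half-life far above $\sqrt N$ costs $\min(M,N)$ up to logarithms.
- **A repair.** Shifting by the largest lower confidence bound makes the constant-factor guarantee hold for every $M$, on the usual confidence event.

## 2 Related Works

**Weighted and Inexact Acquisition Functions.** *(1) Prior weights.* Hvarfner et al. (2022) multiply expected improvement by a decaying prior. Giroux et al. (2026) show that a bounded static multiplier costs noise-free expected improvement only a constant factor. They also show that it can give raw UCB linear regret on a fixed noisy instance. Theorem 5.3 rules out this failure on finite domains with nonsingular kernel matrix once the minimum is subtracted. *(2) Inexact maximization.* Kim et al. (2025) obtain sublinear regret when the accumulated relative inaccuracy grows slowly enough. Theorem 5.3 allows a constant inaccuracy, measured against the range of the UCB. For exact evaluations and $\nu=d$, Liu (2027) determines the worst cumulative regret under an adversarial budget of acquisition errors. In these lower bounds the adversary chooses the weights or errors. In ours it chooses only the objective.

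**Optimization with Exact Evaluations.** *(1) Minimax rates.* Bull (2011) proved the $N^{-\nu/d}$ lower bound by hiding a bump between the queries. We use the same device, but must show that CCGBO leaves much larger holes, at nearly optimal heights. *(2) GP-UCB.* Iwazaki (2025) proved nearly optimal simple regret, and bounded cumulative regret for $\nu>d$. Logarithm-free bounds on sequential posterior variances appear in Santin et al. (2023) and in work of Vazquez and Petit reported by Liu (2027). Lemma A.2 collects known tools of this kind.

## 3 Preliminaries

### 3.1 Bayesian Optimization

**Problem Setting.** We maximize $f$ on a compact set $\mathcal X$ from observations $y_i=f(x_i)+\xi_i$, with independent $\xi_i\sim\mathcal N(0,\varsigma^2)$. The norm $\|\cdot\|$ is that of the reproducing kernel Hilbert space (RKHS) of a fixed kernel $k$. With $f^*=\max f$, the simple and cumulative regrets are

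$$S_N=\min_{t\le N}\,(f^*-f(x_t)),\qquad R_N=\sum_{t\le N}(f^*-f(x_t)).$$

**Surrogate Model.** Let $\mu_t,\sigma_t$ be the posterior mean and standard deviation after $t$ observations, under the zero-mean GP prior with covariance $k$. For multipliers $\beta_t>0$, put

$$U_t=\mu_t+\beta_t\sigma_t,\qquad m_t=\min_{\mathcal X}U_t.$$

### 3.2 Credit-Weighted Acquisition

Fix $\lambda\in(0,1]$, $\tau,\varepsilon_c>0$ and positive integers $H,K,M$. The first $n_0\ge\max(H,2)$ points form an arbitrary fixed initial design.

For $t\ge n_0$, let $Z_t$ be the average maximum of $K$ posterior paths. Observation $i$ receives the score $\ell_i=\phi(Z_t;\mu_t(x_i),\sigma_t^2(x_i)+\varepsilon_c)$, where $\phi$ is the Gaussian density. Its rank is

$$\frac{\#\{j\le t:\ell_j\le\ell_i\}-1}{t-1}.$$

The *neighbors* of $x$ are its $H$ nearest observations, counted with multiplicity, and $\rho_t(x)$ is their mean rank. CCGBO selects

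$$x_{t+1}\in\arg\max_{\mathcal X}W_t\cdot(U_t-m_t),\qquad W_t=1-\lambda+\lambda(0.1+0.9\rho_t)^{a_t},\qquad a_t=\frac{\tau M}{M+t}.$$

As in the analysis of Wei et al., the maximization is over all of $\mathcal X$. Distance ties favor the higher rank, which ensures that a maximizer exists. Ties between maximizers are broken by any fixed measurable rule based on the data and the acquisition function.

Since $10^{-\tau}\le W_t\le1$, the selection satisfies

$$U_t(x_{t+1})-m_t\ \ge\ \eta\,(\max U_t-m_t)\tag{1}$$

with $\eta=10^{-\tau}$. This also holds without decay, that is, for $M=\infty$ and $a_t=\tau$.

Constants $c,C>0$ may depend on the fixed parameters, the initial design and the tie rule. They never depend on $M$, $N$ or $f$.

## 4 How Counterfactual Credit Misleads the Search

### 4.1 Credit with Exact Evaluations

If $\varsigma=0$, posterior paths interpolate the data. Hence $Z_t\ge\max_i y_i$, and $\ell_i=\phi(Z_t;y_i,\varepsilon_c)$ is strictly increasing in $y_i$. The ranks are therefore those of the observed values, and CCGBO is deterministic. In particular, changing $f$ away from the first $t$ samples does not change those samples.

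### 4.2 The Hard Objectives

The following description is informal. Take a plateau with a deep pit and a very shallow dent. One observation in the pit keeps $m_t$ low forever, so a relative weight difference of order $a_t$ acts as an additive penalty of order $a_t$. Ranks ignore scale, so the dent pays this penalty however shallow it is. It is explored only until its uncertainty reaches order $a_t$, which leaves room for a hidden peak of that height.

The construction can be nested at $J\asymp\log(eN/M)$ scales. Spending norm $b_j$ at scale $j$ causes regret of order $Mb_j$. The scales are almost orthogonal, so the constraint is $\sum b_j^2\lesssim1$, and the best total is $M\sqrt J$.

## 5 Theoretical Analysis

We begin with exact evaluations.

**Assumption 1.** The domain is $[0,1]^d$, the kernel is Matérn with smoothness $\nu>0$ and $k(x,x)=1$, and $\varsigma=0$. The multiplier is a constant $\beta\ge B>0$.

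**Theorem 5.1.** *Under Assumption 1, for all $M,N\ge1$,*

$$c\Big(N^{-\nu/d}+\frac M{M+N}\Big)\le\sup_{\|f\|\le B}S_N\le C\Big(N^{-\nu/d}+\frac M{M+N}\Big).$$

**Theorem 5.2.** *Let Assumption 1 hold with $\nu>d$. For $N\ge M$, write $\Lambda=\log(eN/M)$.*

*(a) We have $cM\sqrt\Lambda\le\sup_{\|f\|\le B}R_N\le CM\Lambda$.*

*(b) If $d=1$, $1<\nu<2$ and $\beta>B$, then $\sup_{\|f\|\le B}R_N\le CM\sqrt\Lambda$.*

*(c) For every $M$ and $\kappa\in(1/2,1)$, there is a single $f$ with $\|f\|\le B$ such that, for all $N\ge M$,*

$$S_N\ge c_\kappa\frac MN\Lambda^{-\kappa},\qquad R_N\ge c_\kappa M\Lambda^{1-\kappa}.$$

**Remark 1.** For Matérn-5/2 on an interval, GP-UCB has simple regret $O(N^{-5/2})$ and bounded cumulative regret. With fixed $M$, CCGBO has worst-case simple regret of order $1/N$ and unbounded cumulative regret. With $M$ proportional to $N$, its worst-case simple regret does not tend to zero for any $\nu$ and $d$.

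With noise, the UCB in a neglected pit rises as $\beta_t$ grows. On a finite domain this eventually cancels the effect of the weights.

**Assumption 2.** The domain is finite, its kernel matrix is positive definite, and $\varsigma>0$. The sequence $\beta_t$ is deterministic and nondecreasing.

**Theorem 5.3.** *Let Assumption 2 hold with $\beta_t\to\infty$. Every rule satisfying (1) for a fixed $\eta\in(0,1]$, including CCGBO with any fixed $M\le\infty$, satisfies for every $f$*

$$\limsup_{N\to\infty}\frac{R_N}{\beta_N^2}\le\sum_{x:\,f(x)<f^*}\frac{\varsigma^2}{f^*-f(x)}\qquad\text{almost surely.}$$

The right side does not involve $\eta$. For $\beta_t^2=2\log t$, it gives the constant of Lai and Robbins (1985), here as an almost sure bound. The next result shows that this guarantee is far from uniform in $f$. Define the confidence event

$$\mathcal E_N=\{|f-\mu_t|\le\beta_t\sigma_t\text{ on }\mathcal X\text{ for all }n_0\le t\le N\}.$$

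**Theorem 5.4.** *Let Assumption 2 hold with $\mathcal X=\{1,2,3,4\}$ and $k(x,x')=\mathbf 1\{x=x'\}$. Let the initial design contain every point, and fix $B>0$. There are $p,c,C>0$, independent of $(\beta_t)$, with the following property. Suppose that $N\ge3$, that $\beta_N\ge\sqrt{\log N}$, and that $\Pr(\mathcal E_N)\ge1-p$ whenever $\|f\|\le B$. If $\min(M,N)\ge C\beta_N^6\sqrt N$, then some $f$ with $\|f\|\le B$ satisfies*

$$\Pr\big(R_N\ge c\,\beta_N^{-6}\min(M,N)\big)\ge2p.$$

**Remark 2.** On this domain, the multiplier of Srinivas et al. (2010, Theorem 3) at failure level $p$ is polylogarithmic and meets the conditions on $\beta_t$ for large $N$. The GP-UCB bound is then $\sqrt N\operatorname{polylog}N$. For $M=N/5$, the ratio in the experiments of Wei et al., Theorem 5.4 gives regret $N/\operatorname{polylog}N$ on part of the confidence event. The displayed inequality of their Theorem 5.2 therefore fails uniformly in $M$. Their sublinear rate for fixed $M$ is unaffected.

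Finally, a different shift removes the additive cost. The argument is elementary, and parallels the constant-factor result for expected improvement of Giroux et al. (2026).

**Proposition 5.5.** *Replace $m_t$ in the selection rule by $\max_{\mathcal X}(\mu_t-\beta_t\sigma_t)$. On $\mathcal E_N$, for every $M\le\infty$ and $n_0\le t<N$,*

$$f^*-f(x_{t+1})\le\frac{\max W_t}{\min W_t}\cdot2\beta_t\sigma_t(x_{t+1}).$$

*Under Assumption 1 and for $\|f\|\le B$, this rule has $S_N\le CN^{-\nu/d}$, and $R_N\le C$ if $\nu>d$.*

## 6 Conclusion

The additive term in the analysis of CCGBO reflects a real cost of its credits. With exact evaluations on Matérn balls, we found the order of the worst-case simple regret for all $\nu$ and $d$. We found that of the cumulative regret for $d=1$, $1<\nu<2$ and $\beta>B$. In the other cases with $\nu>d$, a factor $\sqrt{\log(eN/M)}$ remains between our bounds. Our noisy results concern finite domains only, and we do not know when the shift corrects itself on a continuum.

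# Supplementary Materials

## A Proofs

### A.1 Basic Estimates

**Lemma A.1.** *Let $x=x_{t+1}$ and $z\in\mathcal X$.*

*(i) If $\rho_t(z)\ge\rho_t(x)$, then $U_t(x)-U_t(z)\ge ca_t(\rho_t(z)-\rho_t(x))(U_t(z)-m_t)$.*

*(ii) In all cases, $U_t(z)-U_t(x)\le Ca_t(1-\rho_t(z))(U_t(x)-m_t)$.*

*Proof.* The derivative of $\log W_t$ with respect to $\rho_t$ lies between $0.9\lambda10^{-\tau}a_t$ and $9a_t$, and $a_t\le\tau$. Insert these bounds into $W_t(x)(U_t(x)-m_t)\ge W_t(z)(U_t(z)-m_t)$. ∎

Assumption 1 holds from here through Section A.4. Write $s_t=\sigma_t(x_{t+1})$. Recall that $\sigma_t(x)$ is the supremum of $|g(x)|$ over all $g$ with $\|g\|\le1$ that vanish at the first $t$ samples. For $\|f\|\le B$, it follows that

$$f+(\beta-\|f\|)\sigma_t\le U_t\le f+2\beta\sigma_t.\tag{2}$$

Thus $U_t-m_t\le4\beta$, and Lemma A.1(ii) gives

$$f^*\le\max U_t\le f(x_{t+1})+2\beta s_t+Ca_t.\tag{3}$$

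The RKHS is the Sobolev space $\mathsf H^{\nu+d/2}$, with an equivalent norm (Bull, 2011). A fixed smooth compactly supported profile, rescaled to width $u\le1$, has $\mathsf H^r(\mathbb R^d)$ norm at most $Cu^{d/2-r}$ for $r\ge0$. Its RKHS norm is therefore at most $Cu^{-\nu}$.

**Lemma A.2.** *For any sequence of samples, the following hold.*

*(a) If no sample is closer than $u\le1$ to $x$, then $\sigma_t(x)\ge cu^\nu$. A cube of side $u$ in $\mathcal X$ with at most $n$ samples has a point where $\sigma_t\ge cu^\nu(n+1)^{-\nu/d}$.*

*(b) For $y>0$, we have $\#\{t:s_t\ge y\}\le Cy^{-d/\nu}$.*

*(c) There is an integer $q$ with the following property. Partition a cube of side $u$ in $\mathcal X$ into $q^d$ equal cells. If at most one cell has no sample, then $\sigma_t\le Cu^\nu$ on the cube.*

*Proof.* (a) Use a bump of width $u$ around $x$. For the second claim, subdivide into more than $n$ cells and take the center of an empty one.

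(b) Take $n$ such queries. Their Gram determinant is a product of conditional variances, so it is at least $y^{2n}$. Evaluation at these points therefore maps the unit RKHS ball onto an ellipsoid of volume at least $(2y/\sqrt n)^n$.

By Birman and Solomyak (1967), the unit ball is covered by $2^n$ sup-norm balls of radius $Cn^{-\nu/d-1/2}$. Comparing volumes gives $y\le Cn^{-\nu/d}$.

(c) On the cube, every $g$ with $\|g\|\le1$ is uniformly within $Cu^\nu$ of a polynomial $P$ of degree below $\nu+d/2$. This is the estimate of Dupont and Scott (1980), combined with Sobolev embedding and scaling.

Every point of the cube is within $2\sqrt d\,u/q$ of a sample in the cube. For large $q$, Markov's polynomial inequality shows that $\sup|P|$ is at most twice its maximum over these samples. If $g$ vanishes there, then $\sup|g|\le3Cu^\nu$. ∎

### A.2 Simple Regret

The first lemma shows that a low-ranked region retains a large hole.

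**Lemma A.3.** *For $\theta,\zeta>0$, there is $c_*=c_*(\theta,\zeta)>0$ such that the following holds. Let $\|f\|\le B$ and $n_0\le t'\le t''$. Let $f\le e$ on a cube $D\subset\mathcal X$ of side $u_D$ that contains none of the first $t'$ samples. Suppose that for every $t\in[t',t'')$:*

1. *$m_t\le-\zeta$;*
2. *at least $\theta t$ of the first $t$ values exceed $e$;*
3. *some $z$ has $f(z)\ge\max(e,0)$ and $\rho_t(z)\ge1-\theta/(2H)$.*

*Then, for every $u\le c_*\min(u_D,a_{t''}^{1/\nu})$, there is a cube of side $u$ in $D$ whose interior contains none of the first $t''$ samples.*

*Proof.* Take $c_*\le1/(2q)$, and let $D'$ be the cube of side $qu$ concentric with $D$. Consider a query $x=x_{t+1}\in D'$ with $t\in[t',t'')$.

If no earlier sample is closer than $u_D/4$ to $x$, then $s_t\ge cu_D^\nu$. Otherwise a neighbor of $x$ lies in $D$ and has rank at most $1-\theta$. Hence $\rho_t(x)\le1-\theta/H$. Since $U_t(z)-m_t\ge\zeta$, Lemma A.1(i) and (2) give

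$$e+2\beta s_t\ge U_t(x)\ge e+ca_{t''}.$$

In both cases $s_t\ge c\min(u_D^\nu,a_{t''})$. For small $c_*$, this exceeds the bound $C(qu)^\nu$ of Lemma A.2(c). No query can therefore fill the last empty cell of $D'$. ∎

**Lemma A.4.** *There are $T,\theta_0,\zeta,g_0>0$ and a cube $D$, all independent of $M$, such that for each $g\in(0,g_0]$ some $f^g\le0$ with $\|f^g\|\le B/4$ has these properties.*

- *It equals $-g$ on $D$, which contains none of the first $T$ samples.*
- *It vanishes on a closed ball, centered in $\mathcal X$, that contains $H$ of the first $T$ samples.*
- *For every $t\ge T$, we have $m_t\le-\zeta$, and at least $\theta_0t$ of the first $t$ values equal $0$.*

*Proof.* On the zero function all ranks equal $1$, so CCGBO maximizes $\sigma_t$ whatever $M$ is. By Lemma A.2(b) and (a), its samples become dense. Choose $T>n_0$ so that every point has $H$ of the first $T-1$ samples within distance $0.1$.

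The point $x_T$ is new, because it has positive variance. Assume that its first coordinate is at most $1/2$. Otherwise, reflect the slabs used below.

Let $\psi\ge0$ be a smooth bump around $x_T$, of radius at most $0.1$, that vanishes at the earlier samples. Scale it so that $\|\psi\|\le B/8$, and put $\zeta=\psi(x_T)>0$. Let $\varphi\ge0$ be a smooth bump supported in $\{0.6<x^{(1)}<0.7\}$ that vanishes at the first $T$ samples and equals $1$ on a cube $D$.

Set $f^g=-\psi-g\varphi$ and $g_0=B/(8\|\varphi\|)$. The first $T$ queries are unchanged, and $m_t\le U_t(x_T)=-\zeta$ for $t\ge T$.

Let $A$ be a cube of side $0.1$ in $\mathcal X\cap\{x^{(1)}\ge0.9\}$. The ball of radius $0.1$ around any point of $A$ has the second property, so $\rho_t=1$ on $A$ for $t\ge T$.

Let $n\ge T-1$ be the number of zeros among the first $t$ values. At most $n$ of these $t$ samples lie in $A$. For $T\le i<t$, Lemma A.1(i), (2) and Lemma A.2(a) give

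$$2\beta s_i\ge U_i(x_{i+1})\ge\max_AU_i\ge\tfrac\beta2\max_A\sigma_t\ge cn^{-\nu/d}.$$

Lemma A.2(b) yields $t-T\le Cn$. Since $T\le2n$, we get $n\ge\theta_0t$. ∎

**Proof of Theorem 5.1.** For $N\ge4n_0$, Lemma A.2(b) supplies $t\in[N/2,N)$ with $s_t\le CN^{-\nu/d}$. Since $a_t\le2a_N$, inequality (3) gives the upper bound. For smaller $N$, use $S_N\le2B$.

For the lower bound $cN^{-\nu/d}$, run on the zero function and place a bump in an empty cube of side $cN^{-1/d}$. This also settles $N<T$.

For $N\ge T$, put $u=ca_N^{1/\nu}$ and $g=c'u^\nu$, with $c,c'$ small. Apply Lemma A.3 to $f^g$, with $e=-g$, $t'=T$, $t''=N$, and $z$ the center of the ball in Lemma A.4. It gives an empty cube of side $u$ in $D$.

Add a bump of height $2g$ inside this cube. The norm remains at most $B/4+Cc'\le B$, and the first $N$ observations are unchanged. They are all at most $0$, while the maximum is $g\ge ca_N$. ∎

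### A.3 Cumulative Regret: The Lower Bound

**Lemma A.5.** *Let $\nu>d$. Let $(b_j)_{j\ge1}$ be nonincreasing, with $b_j\ge1/j$ and $\sum b_j^2\le\Gamma$. There are integers $L\ge4$ and $j_0$, and a number $\epsilon>0$, depending only on $\Gamma$ and the fixed parameters, with the following property. For every $M$, some $f$ with $\|f\|\le B$ satisfies*

$$S_{ML^j}\ge\epsilon b_jL^{-j}\qquad\text{for all }j\ge j_0.$$

*Proof.* Put $\theta=\min(\theta_0/2,1/6)$ and $c_*=c_*(\theta,\zeta)$. We choose a large multiple $L$ of $4$, then a small $\epsilon$, then a large $j_0$. The constants $c,C$ below do not depend on these choices. For $j\ge j_0$, define

$$t_j=ML^j,\qquad u_j=c_*(\tau L^{-j}/2)^{1/\nu},\qquad g_j=\epsilon b_jL^{-j}.$$

Put $F=g_{j_0-1}=g_{j_0}$, $v_j=F-g_j$ and $e_j=F-2g_{j-1}$. Then

$$u_j\le c_*a_{t_j}^{1/\nu},\qquad 0\le v_j<v_{j+1},\qquad e_j\le e_{j+1}=v_j-g_j.$$

We construct functions $f_j$, of norm at most $B/2$, whose runs have three properties.

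- **(P1)** The maximum of $f_j$ is $v_j$. It is attained throughout a closed ball, centered at some $z_j\in\mathcal X$, that contains $H$ of the first $t_j$ samples.
- **(P2)** At least $2\theta t_j$ of the first $t_j$ values exceed $e_{j+1}$.
- **(P3)** We have $f_j=e_j$ on a cube $Q_j$ of side $u_j$ whose interior contains none of the first $t_j$ samples.

For large $j_0$, Lemmas A.3 and A.4 show that $f_{j_0}=f^g$ with $g=g_{j_0}$ qualifies.

*The next function.* Fix smooth profiles $\chi,\chi'$ with values in $[0,1]$ and disjoint supports inside the open unit cube. Let $\chi$ be radially nonincreasing and equal to $1$ on a closed ball. Let $\chi'$ equal $1$ on a cube.

Rescale them to $Q_j$, obtaining $\chi_j,\chi_j'$. Call the rescaled ball $O$, its center $z_{j+1}$, and the rescaled cube $D_j$. Set

$$f_{j+1}=f_j+w_j,\qquad w_j=(v_{j+1}-e_j)\chi_j+(e_{j+1}-e_j)\chi'_j.$$

The first $t_j$ observations are unchanged. In particular, $m_t\le-\zeta$ still holds for $t\ge T$.

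*The norm.* Both coefficients lie in $[0,2g_{j-1}]$. Put $\alpha_j=g_{j-1}u_j^{-\nu}\le C\epsilon Lb_{j-1}$. For $i\le j$, Cauchy–Schwarz in Fourier space gives

$$|\langle w_i,w_j\rangle_{\mathsf H^{\nu+d/2}}|\le\|w_i\|_{\mathsf H^{2\nu+d/2}}\|w_j\|_{\mathsf H^{d/2}}\le C\alpha_i\alpha_jL^{i-j}.$$

Any finite sum of the $w_j$ thus has squared norm at most $C\sum\alpha_j^2$, summed over the same indices. For small $\epsilon$, all such sums have norm at most $B/4$, and the series converges.

It remains to verify (P1)–(P3) for the run on $f_{j+1}$.

*Step 1: for $t\ge t_j$, some $z$ has $f_{j+1}(z)\ge v_j$ and $\rho_t(z)\ge1-H/t$.* The set $V=\{f_{j+1}>v_j\}$ is a ball around $z_{j+1}$ on which $f_{j+1}$ is radially nonincreasing.

If $V$ contains fewer than $H$ samples, take $z=z_j$, whose neighbors have value $v_j$. Otherwise take $z=z_{j+1}$. Its neighbors lie in $V$, and any sample with a larger value than one of them is closer to $z$, hence also a neighbor. In both cases, fewer than $H$ values exceed that of any given neighbor of $z$.

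*Step 2: for $t\ge t_j$, at least $\theta t$ values exceed $e_{j+1}$.* Step 1, Lemma A.1(ii) and (2) give

$$f_{j+1}(x_{t+1})\ge v_j-2\beta s_t-Ca_t/t.$$

For large $j_0$, we have $Ca_t/t\le CL^{-2j}\le g_j/2$. A value at most $e_{j+1}$ therefore forces $s_t\ge g_j/(4\beta)$. By Lemma A.2(b), the number of such rounds is at most

$$C(jL^j/\epsilon)^{d/\nu}\le\theta L^j\le\theta t_j,\tag{4}$$

where we used $\nu>d$ and took $j_0$ large. With (P2), the required count is at least $2\theta t_j+(t-t_j)-\theta t_j\ge\theta t$.

*Step 3: the next hole.* For large $j_0$, Steps 1 and 2 verify the hypotheses of Lemma A.3 for $D_j$, with $e=e_{j+1}$, $t'=t_j$ and $t''=t_{j+1}$. For large $L$, the side $u_{j+1}=L^{-1/\nu}u_j$ is admissible. This gives (P3).

*Step 4: the new peak is found.* Some $t\in[t_{j+1}/4,t_{j+1}/2)$ has $s_t\le Ct_{j+1}^{-\nu/d}\le CL^{-j-1}$. Also $a_t\le4\tau L^{-j-1}$. By (2) and (3), on $O$ we have

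$$v_{j+1}+\beta\sigma_t/2\le U_t\le v_{j+1}+CL^{-j-1}.$$

If $O$ had fewer than $H$ samples, Lemma A.2(a) would give a point of $O$ with $\sigma_t\ge cL^{-j}$. This is impossible for large $L$, so (P1) holds.

From time $t_{j+1}/2$ onward, $\rho_t(z_{j+1})=1$. A value at most $e_{j+2}$ then forces $s_t\ge g_{j+1}/(2\beta)$. By (4) at index $j+1$, at least $(1/2-\theta)t_{j+1}\ge2\theta t_{j+1}$ of the first $t_{j+1}$ values exceed $e_{j+2}$. This is (P2).

*The limit.* The function $f=\lim f_j$ has maximum $F$. Its first $t_j$ observations are those of $f_j$, so they are at most $F-g_j$. ∎

**Proof of Theorem 5.2(a) and (c).** By Lemma A.2(b), the $i$th largest $s_t$ is at most $Ci^{-\nu/d}$. Hence $\sum s_t\le C$, and summing (3) gives $R_N\le CM\Lambda$.

Let $J=\lfloor\log_L(N/M)\rfloor$. For the objective in Lemma A.5, each round in $(ML^{j-1},ML^j]$ costs at least $g_j$. Therefore

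$$R_N\ge\frac{\epsilon M}2\sum_{j=j_0}^Jb_j,\qquad S_N\ge g_{\max(J+1,\,j_0)}.$$

For (a) with $J\ge2j_0$, take $b_j=\max(1/j,\,J^{-1/2}\mathbf 1\{j\le J\})$ and $\Gamma=3$. For $J<2j_0$, use $R_N\ge NS_N$ and Theorem 5.1.

For (c), take $b_j=j^{-\kappa}$, again using $R_N\ge NS_N$ when $J<2j_0$. ∎

### A.4 Cumulative Regret: The Matching Upper Bound

**Proof of Theorem 5.2(b).** Let $\omega$ be the modulus of continuity of $f'$. We use the standard embedding

$$\sum_{l\ge0}\big(2^{l(\nu-1)}\omega(2^{-l})\big)^2\le C.\tag{5}$$

To see it, extend $f$ to $\mathbb R$, and let $E_i$ be the Sobolev norm of its $i$th dyadic frequency block. Fourier inversion gives

$$\omega(2^{-l})\le C\sum_i2^{-i(\nu-1)}\min(1,2^{i-l})E_i.$$

Since $1<\nu<2$, Young's convolution inequality gives (5). In particular, $\omega(h)\le Ch^{\nu-1}$.

Let $x^\circ$ maximize $f$ among its critical points in $[0,1]$, if there are any. Let $r_t$ be the distance from $x_{t+1}$ to its farthest neighbor. Put $h_t=(C_1a_t)^{1/\nu}$ for a large constant $C_1$.

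*Claim.* If $s_t\le a_t$ and $h_t\le1$, then some $v\in\{f(0),f(1),f(x^\circ)\}$ satisfies

$$-Cr_t^\nu\le v-f(x_{t+1})\le2h_t\omega(h_t)+Cr_t^\nu+2\beta s_t.\tag{6}$$

Write $x,r,h$ for $x_{t+1},r_t,h_t$. By symmetry, assume $f'(x)\ge0$.

Suppose first that no critical point lies in $[x-r,1]\cap[0,1]$. Then $f$ increases on this interval. The neighbors of $1$ are the $H$ rightmost samples, so $\rho_t(1)\ge\rho_t(x)$. Lemma A.1(i) and (2) give (6) with $v=f(1)$.

Otherwise, let $y$ be the smallest critical point in that interval. If $y\le x+2r$, then both $rf'(x)$ and $|f(y)-f(x)|$ are at most $Cr^\nu$. If $y>x+2r$, then $f(y)\ge f(x+2r)$. In either case,

$$G:=f(x^\circ)-f(x)\ge2rf'(x)-Cr^\nu.$$

This gives the left inequality of (6) with $v=f(x^\circ)$. It also shows that every neighbor of $x$ has value at most $f(x)+G/2+Cr^\nu$.

Within distance $h$ of $x^\circ$, we have $f\ge f(x^\circ)-h\omega(h)$. There are two cases.

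- *Fewer than $H$ samples lie there.* Lemma A.2(a), (2) and (3) give $f(x^\circ)-h\omega(h)+c(\beta-B)C_1a_t\le f(x)+Ca_t$. For large $C_1$, this implies $G\le h\omega(h)$.
- *At least $H$ samples lie there.* If $G/2\ge h\omega(h)+Cr^\nu$, every neighbor of $x^\circ$ is at least as good as every neighbor of $x$. Then $\rho_t(x^\circ)\ge\rho_t(x)$, so $G\le2\beta s_t$. Otherwise (6) holds directly.

This proves the claim.

*Summation.* By (3), rounds with $s_t>a_t$ cost at most $C\sum s_t\le C$ in total. The initial rounds and those with $h_t>1$ number at most $CM$, so they cost at most $CM$.

In each remaining round, write the regret as $(f^*-v)+(v-f(x_{t+1}))$. An interval of length $y$ receives at most $H$ queries with $r_t>y$. Thus the $i$th largest $r_t$ is at most $C/i$, and $\sum r_t^\nu\le C$.

By (3) and (6), either $f^*-v\le Cr_t^\nu$ or $f^*-v\le Ca_t$. For a fixed $v<f^*$, the latter holds in at most $CM/(f^*-v)$ rounds. There are at most three values of $v$, so the terms $f^*-v$ total at most $CM$.

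It remains to sum $h_t\omega(h_t)=C_1a_th_t^{1-\nu}\omega(h_t)$. The rounds with $h_t\in(2^{-l-1},2^{-l}]$ have $\sum a_t\le CM$, and so contribute at most $CM\,2^{l(\nu-1)}\omega(2^{-l})$. At most $C\Lambda$ values of $l$ occur. Cauchy–Schwarz and (5) bound the total by $CM\sqrt\Lambda$. ∎

### A.5 Self-Correction on Finite Domains

**Proof of Theorem 5.3.** Let $n_t(x)$ and $\bar y_t(x)$ be the sample count and sample mean at $x$, with $\bar y_t(x)=0$ if $x$ is unsampled. Work on the almost sure event that the noise averages at every point converge. Then $\bar y_t$ is bounded.

The variational characterization of $\mu_t$ gives

$$\|\mu_t\|^2+\varsigma^{-2}\sum_xn_t(x)(\mu_t(x)-\bar y_t(x))^2\le\|\bar y_t\|^2.$$

So $\mu_t$ is bounded, and $\mu_t(x)\to f(x)$ whenever $n_t(x)\to\infty$. With $\mathbf K$ the kernel matrix, the posterior precision is $\mathbf K^{-1}+\varsigma^{-2}\operatorname{diag}(n_t)$. Hence

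$$\frac{\varsigma^2}{n_t(x)+C}\le\sigma_t^2(x)\le\frac{\varsigma^2}{n_t(x)}.\tag{7}$$

Suppose that some point is sampled finitely often. Then $\liminf\max U_t/\beta_t>0$, while $m_t$ is bounded below. Eventually only points that are sampled infinitely often are chosen, so $U_t(x_{t+1})=o(\beta_t)$. This contradicts (1). Hence every count diverges.

Let $V_t=\min(U_t,f^*)$ and $m_\infty=\liminf_t\min_xV_t(x)$, a finite number at most $f^*$. Fix $x$, and let $i<t$ be the last time with $x_{i+1}=x$. Then $i\to\infty$ with $t$, and $n_t(x)=n_i(x)+1$.

By (7) and the monotonicity of $\beta_t$, we have $\beta_t\sigma_t(x)\ge(1-o(1))\beta_i\sigma_i(x)$. Using also (1) and $\max U_i\ge f^*-o(1)$, we obtain

$$V_t(x)\ge V_i(x)-o(1)\ge\eta f^*+(1-\eta)m_\infty-o(1).$$

Thus $m_\infty\ge\eta f^*+(1-\eta)m_\infty$, which forces $m_\infty=f^*$. By (7), every suboptimal $x$ then satisfies

$$\beta_t\varsigma/\sqrt{n_t(x)}\ge f^*-f(x)-o(1).$$

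Substitute this into $R_N=\sum_xn_N(x)(f^*-f(x))$. ∎

### A.6 The Noisy Lower Bound

**Proof of Theorem 5.4.** Constants in this proof do not depend on $(\beta_t)$. Write $\beta=\beta_N\ge1$, and set

$$n=\lceil C_2\beta^{12}/a_N^2\rceil,\qquad\Delta=\varsigma/\sqrt n,$$

where $C_2$ is chosen last. For large $C_2$, we have $n\ge\max(n_0,\varsigma^2)$ and $\Delta\le\min(1,B/2,\sqrt{\varepsilon_c})$. The hypothesis on $\min(M,N)$ ensures $N\ge6n$.

We first run on $f_0=(0,0,-B/2,-B/2)$. Let $X_i(l)$ be the sum of the first $l$ noise variables at point $i$. After $l$ observations there, the posterior mean is $(lf_0(i)+X_i(l))/(l+\varsigma^2)$, and the variance is $\varsigma^2/(l+\varsigma^2)$.

Generate the posterior paths in round $t$ from $4K$ fresh standard normals. Let $G_t$ be their largest absolute value.

*Step 1: the two bad points.* On $\mathcal E_N$, we have $m_t\ge-B/2$ and $\max U_t\ge0$. If $b\in\{3,4\}$ is selected, (1) gives $2\beta\sigma_t(b)\ge\eta B/2$. Each bad point is therefore sampled at most $\bar n=\lceil C\beta^2\rceil$ times. Take $C_2$ so large that $2\bar n\le n$.

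Let $\vartheta_{b,l}$ be the value of $-\mu/\sigma$ at $b$ after $l\ge1$ observations. It is Gaussian with variance $l/(l+\varsigma^2)\ge c$, and the two bad points are independent. By a union bound, with probability at least $39/40$,

$$|\vartheta_{3,l}-\vartheta_{4,l'}|\ge c\bar n^{-2}\qquad\text{for all }1\le l,l'\le\bar n.\tag{8}$$

Now $U_t(b)=\sigma_t(b)(\beta_t-\vartheta_{b,n_t(b)})$. On (8) and $\mathcal E_N$, it follows that

$$\max(|U_t(3)|,|U_t(4)|)\ge c\beta^{-5}\qquad\text{for all }n_0\le t\le N.\tag{9}$$

*Step 2: an event of constant probability.* Call a point $i\in\{1,2\}$ *late* if, up to time $N$, it is not selected for the $(n+1)$th time while the other has fewer than $n$ samples. At least one of the two is late. Assume that point $1$ is late with probability at least $1/2$. The other case is symmetric.

For a large constant $A\ge100$, call round $t$ *exceptional* if $G_t\sqrt{5n/t}>A/40$. Each of the following events has probability at least $39/40$.

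- We have $|X_1(n)|\le10\varsigma\sqrt n$, and $|X_2(l)|\le10\Delta l$ for all $l\ge n$. This uses Chebyshev's inequality and Doob's inequality for the reverse martingale $X_2(l)/l$.
- We have $\max_{t\le N}G_t\le C\beta$. This uses $\beta^2\ge\log N$.
- Fewer than $n$ rounds are exceptional. Their expected number is at most $8000\,n\,\mathbb E[G_t^2]/A^2$.

Consider also the event

$$X_1(l)-X_1(n)\le-A\varsigma\sqrt n\qquad\text{for all }2n\le l\le3n.$$

By Kolmogorov's inequality, its probability is at least $p_0=\frac34\Pr(\mathcal N(0,1)\le-A-2)$. It is independent of (8), of the three listed events and of the lateness of point $1$, taken jointly. Indeed, none of those involves noise at point $1$ beyond its first $n$ observations.

Put $p=e^{-3}(0.3p_0)^2/2$. All these events and $\mathcal E_N$ hold together with probability at least $0.4p_0-p\ge0.3p_0$.

*Step 3: on this intersection, $n_N(1)<3n$.* Otherwise, point $1$ is selected in a nonexceptional round $t<N$ with $2n\le n_t(1)<3n$. Lateness gives $n_t(2)\ge n$, and hence $t\le5n_t(2)$.

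We have $\mu_t(1)\le-(A-10)\Delta/4$ and $\mu_t(2)\ge-10\Delta$. So $g:=\mu_t(2)-\mu_t(1)\ge A\Delta/10$. For large $C_2$, the difference $y=Z_t-\mu_t(2)$ satisfies

$$-g/4\le-\sigma_t(2)G_t\le y\le C\beta\le\varepsilon_c/\Delta.$$

In particular, $|y|\Delta^2/\varepsilon_c\le g$. Let $\ell^{(1)},\ell^{(2)}$ be the scores of observations at points $1$ and $2$. Their variance parameters lie in $[\varepsilon_c,\varepsilon_c+\Delta^2]$, so

$$2(\varepsilon_c+\Delta^2)\log\frac{\ell^{(2)}}{\ell^{(1)}}\ge-2\Delta^2+g^2+2yg-\frac{y^2\Delta^2}{\varepsilon_c}\ge\frac{g^2}4-2\Delta^2>0.$$

Both points have at least $H$ samples. Consequently $\rho_t(2)-\rho_t(1)\ge n_t(2)/(t-1)\ge1/5$.

Since $U_t(1)\le\beta\Delta$ and $U_t(2)\ge0$, Lemma A.1(i) gives

$$\beta\Delta\ge U_t(1)-U_t(2)\ge ca_N(U_t(2)-m_t).$$

By (1), $\max U_t-m_t\le C\beta\Delta/a_N$. As $U_t(1)\in[0,\beta\Delta]$, all four values satisfy

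$$|U_t|\le C\beta\Delta/a_N\le CC_2^{-1/2}\beta^{-5}.$$

For large $C_2$, this contradicts (9).

*Step 4: change of measure.* Let $f$ be $f_0$ with the value at point $1$ raised to $\Delta$. Then $\|f\|\le B$. The event $\{n_N(1)<3n\}$ depends on at most $3n$ observations at that point. Their likelihood ratio has second moment $e^{3n\Delta^2/\varsigma^2}=e^3$.

By Cauchy–Schwarz, the event has probability at least $e^{-3}(0.3p_0)^2=2p$ under $f$. On it,

$$R_N\ge\Delta N/2\ge cNa_N\beta^{-6}\ge c\beta^{-6}\min(M,N).\qquad\blacksquare$$

### A.7 The Repaired Shift

**Proof of Proposition 5.5.** Write $\underline f=\max(\mu_t-\beta_t\sigma_t)$, $x=x_{t+1}$ and $w=\max W_t/\min W_t\ge1$. On $\mathcal E_N$, a maximizer $x^*$ of $f$ satisfies $\underline f\le f^*\le U_t(x^*)$. The selection rule therefore gives

$$f^*-\underline f\le w\,(U_t(x)-\underline f).$$

Moreover, $\underline f-f(x)\le\underline f-\mu_t(x)+\beta_t\sigma_t(x)$, and the right side is nonnegative. Multiplying that right side by $w$ and adding the two inequalities proves the one-step bound. The rates follow from $w\le10^\tau$ and Lemma A.2(b). ∎
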